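# A Sharp Ambiguity Decomposition for Word Error Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensembles of speech recognizers are scored by edit distance, a loss to which the ambiguity decomposition and its smooth generalizations do not apply. We prove a decomposition for this loss and determine its accuracy. Let $T$ be the average expert loss minus half the average distance between two experts. For squared error, $T$ equals the ensemble loss. For strings of length at most $n$, we show that the median string has loss $O((b+\log n)T)$ whenever the reference has no repetitive substring of length $b$ or more. The errors of the experts may be adversarial. A polynomial-time fusion rule attains the same bound, and no rule attains a factor of smaller order. The logarithm is needed even when no word of the reference occurs twice. For random text the factor is $O(\log n)$, and $O(\log^2 n)$ maximally diverse experts determine the reference exactly.

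## I. Introduction

Many ensembles fuse sequences rather than numbers or class labels:

- *Speech recognition*: transcripts are combined by ROVER [1] or by minimum Bayes risk decoding [2].
- *Crowd-sourcing*: transcripts from several annotators are merged into one [3].
- *DNA storage*: a strand is estimated from several noisy reads [4].

The loss $l$ in these tasks is the edit distance, the least number of insertions, deletions and substitutions that turn one string into another. Dividing it by the length of the reference gives the word error rate (WER). This paper asks what the accuracy and the diversity of the experts guarantee about the loss of the fused string.

Consider a target $Y$ and expert outputs $f_1,\dots,f_K$ with positive weights $w_k$ summing to one. Write

$$A(z)=\sum_k w_k\,l(z,f_k),\qquad D=\frac12\sum_{j,k}w_jw_k\,l(f_j,f_k),\qquad T=A(Y)-D .$$

Here $A(Y)$ is the weighted expert loss and $D$ is the diversity, which needs no labels. A *median* is a minimizer $f$ of $A$. For squared error, the ambiguity decomposition (AD) of Krogh and Vedelsby [5] says that $l(Y,f)=T$.

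AD also covers losses of the form $l(x,x')=\|\phi(x)-\phi(x')\|^2$ with $\phi$ taking values in a Hilbert space. These include the 0–1, Hamming and absolute error losses. In that case $A(z)-D=\|\phi(z)-\sum_kw_k\phi(f_k)\|^2$, so $l(Y,f)\le 4T$. For binary labels this is the tandem bound of Masegosa et al. [6]. Edit distance has no such representation [7]. An approximate one does not suffice, because $T$ can be a small difference of large terms.

Audhkhasi, Sethy, Ramabhadran and Narayanan [8] generalized AD to twice-differentiable losses, stated a pairwise version for metric losses, and proposed sequential classifiers for future study. Their pairwise version inherits the differentiability hypothesis, which no metric on an interval satisfies. Indeed, differentiability gives $l(y,y+t)=o(t)$, and the triangle inequality then makes $l(x,\cdot)$ constant. A companion paper [9] gives an approximate decomposition for ROVER. Later exact decompositions concern Bregman divergences [10], [11].

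Two results on sequence reconstruction are closer to our question. Wang, Yaakobi and Zhang [12] show that large pairwise distances among reads can force unique reconstruction when all errors are substitutions. Chakraborty, Das and Krauthgamer [4] show that the median of three independent traces of a uniformly random string, at noise rate $p$, has error $O(p^2\log(1/p)\,n)$. Our polynomial-time rule uses their idea of three-string medians. Their analysis relies on independent random errors, which cannot be assumed of recognizers that hear the same audio.

We allow arbitrary insertions, deletions and substitutions, and find the order of the best factor $\kappa$ in a guarantee $l(Y,f)\le\kappa T$ for strings of length at most $n$:

| Reference | Best factor |
|---|---|
| No word occurs twice | $\Theta(\log n)$ |
| Uniformly random, with high probability | $\Theta(\log n)$ |
| No repetitive substring of length $\ge b$ | $\Theta(b+\log n)$ |
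| Arbitrary | $\Theta(n)$ |

Section II proves the decomposition. Section III applies it to common classes of references, and Section IV proves the matching lower bounds. Section V concludes.

## II. Ambiguity Decomposition Theorem for Edit Distance

The *shared error* of experts $j$ and $k$ is

$$g_{jk}=\tfrac12\big[l(Y,f_j)+l(Y,f_k)-l(f_j,f_k)\big]\ \ge 0 .$$

Thus $T=\sum_{j,k}w_jw_kg_{jk}$. We also use the smaller quantity $T^\circ=\sum_{j\ne k}w_jw_kg_{jk}$. For equal weights,

$$\frac{K}{K-1}\,T^\circ=\frac1K\sum_k l(Y,f_k)-\frac1{K(K-1)}\sum_{j<k}l(f_j,f_k),$$

which is the pairwise expression of [8, Corollary 2] without its curvature terms.

An *alignment* of strings $u$ and $v$ is a path from $(0,0)$ to $(|u|,|v|)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. A diagonal step between equal words is a *match*, and every other step is an *error*. Fix an optimal alignment $\alpha_k$ of $Y$ with each $f_k$. The *site* of an error is the first coordinate of the end of its step. So site $s$ holds a deletion or substitution of word $s$ of $Y$, and the insertions into the gap after that word.

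Two parameters take the place of the curvature in [8].

**Bursts.** A *burst* is a run of consecutive gaps of $Y$ into which one expert inserts at least as many words as there are gaps. Let $\Lambda\ge1$ bound the number of words inserted in any burst, and put $H=2+\lfloor\log_2\Lambda\rfloor$. If the outputs have length at most $n$, we can always take $\Lambda=n$.

**Repetition.** Fix $0<\gamma\le 1/12$ and an integer $b\ge2$. A string $u$ is *repetitive* if there are positions $s_1<\dots<s_r$ and $s'_1<\dots<s'_r$ such that

- $r\ge(1-\gamma)|u|$ and $u_{s_i}=u_{s'_i}$ for all $i$, and
- $s_i\ne s'_i$ for at least $|u|/4$ indices $i$.

Let $R$ be the number of positions of $Y$ that lie in a repetitive substring of length at least $b$. This notion is a variant of self-matchings [13] and self-edit distance [14].

The first lemma is classical. For finitely supported $p:\mathbb Z\to[0,\infty)$, let $Mp(s)$ be the largest average of $p$ over an interval containing $s$. Given $\delta>0$, the *shadow* $S(E)$ of a finite set $E\subset\mathbb Z$ is the union of all intervals $J$ with $|E\cap J|\ge\delta|J|$.

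**Lemma 1 (Hardy–Littlewood and Fefferman–Stein Inequalities [15]).**

$$\|Mp\|_2\le4\|p\|_2\qquad\text{and}\qquad\sum_{s\in S(E)}p(s)\le\frac2\delta\sum_{s\in E}Mp(s).$$

*Proof.* A finite family of intervals has a subfamily with the same union that covers no point more than twice. Hence $|\{Mp>t\}|\le2\|p\|_1/t$. Applying this to $p\mathbf 1_{\{p>t/2\}}$ at level $t/2$ gives

$$|\{Mp>t\}|\le\frac4t\sum_{s:\,p(s)>t/2}p(s).$$

Multiplying by $2t$ and integrating proves the first inequality. Each interval $J$ in the definition of $S(E)$ satisfies $\sum_Jp\le|J|\min_JMp\le\delta^{-1}\sum_{E\cap J}Mp$. Summing over a subfamily as above proves the second. ∎

We next group the errors of expert $k$ into *defects*, which are intervals of integers of two types.

- A deletion or substitution at site $s$ gives a *word defect* $\{s\}$, which owns that error.
- A dyadic interval $Q=[i2^h,(i+1)2^h)$, with integers $i,h\ge0$, is *full* if $\alpha_k$ has at least $2|Q|-1$ insertions with sites in $Q$. Each maximal full interval is an *insertion defect*, which owns those insertions.

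Defects of different types count as different. Every error has exactly one owner, because a site containing an insertion is itself full. The parent of a maximal full interval is not full, so a defect $Q$ owns at most $4|Q|$ errors.

Let $E_k$ be the union of the defects of expert $k$. Its defects of a given type are disjoint, so

$$\text{the defects of $k$ contained in a set $J$ own at most }5|E_k\cap J|\text{ errors.}\tag{1}$$

The gaps in an insertion defect $Q$ form a burst, so $|Q|\le\Lambda$. Counting distinct defects over the whole ensemble, we get that

$$\text{each integer lies in at most $H$ defects, and an interval $J$ contains at most $3|J|$ defects.}\tag{2}$$

**Lemma 2 (Shared Defects Reduce Diversity).** *The defects common to experts $j$ and $k$ have total length at most $4g_{jk}$.*

*Proof.* Cutting $Y$ into pieces cuts $f_j$ and $f_k$ along $\alpha_j$ and $\alpha_k$. Then $l(f_j,f_k)$ is at most the sum of the distances between corresponding pieces. Each such distance is at most the combined number of errors of the two experts in that piece.

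First make each word and each gap a piece. At a common word defect there are two errors, but the pieces are at distance at most one. So there are at most $2g_{jk}$ common word defects.

Next, the common insertion defects are disjoint. For each such $Q$, make a piece of the gaps in $Q$ and the words between them, of which there are at most $|Q|-1$. Suppose the experts insert $i_j,i_k\ge2|Q|-1$ words there. The distance between their pieces is at most the greater length, and hence at most

$$\max(i_j,i_k)+|Q|-1\le i_j+i_k-|Q|.$$

So these defects also have total length at most $2g_{jk}$. ∎

We now compare $Y$ with another string $z$ through three experts $k_1,k_2,k_3$, not necessarily distinct. Fix an optimal alignment $\pi_0$ of $Y$ with $z$.

For $i=1,2,3$, merge $\alpha_{k_i}$ with an optimal alignment of $f_{k_i}$ with $z$, taking simultaneously the two steps that consume each word of $f_{k_i}$. This gives a monotone path in $\mathbb Z^3$. Its projection is an alignment $\pi_i$ of $Y$ with $z$. Each error of $\pi_i$ comes from an error of one of the two merged alignments.

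Cut at all vertices common to $\pi_0,\dots,\pi_3$, and cut each merged path at one vertex above every interior cut point. Each resulting *block* consists of substrings $u$ of $Y$, $v$ of $z$, and $x_i$ of $f_{k_i}$. Put

$$c_0=l(u,v),\qquad c_i=l(u,x_i),\qquad e_i=l(x_i,v).$$

Pieces of optimal alignments are optimal, so these numbers count the errors in the block. Over all blocks they sum to $l(Y,z)$, $l(Y,f_{k_i})$ and $l(z,f_{k_i})$ respectively.

The errors of $\pi_0$ and of the $\alpha_{k_i}$ in a block have their sites in an interval $I$ with $|I|=|u|+1$. Let $m\ge m'$ be the two largest of $c_1,c_2,c_3$, and let $\lambda=7/\gamma$. Call the block *critical* if $|I|\le\max(b,\lambda m)$. Define

$$N=\sum_{\text{critical blocks}}\min(c_0,m'),$$

with $N=0$ if $z=Y$.

**Lemma 3 (Three-Expert Inequality).**

$$l(Y,z)\le\sum_{i=1}^3\big[l(z,f_{k_i})-l(Y,f_{k_i})\big]+4N+\frac R{18}.$$

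*Proof.* Assume $z\neq Y$. We must bound the sum over blocks of $\xi=c_0-\sum_{i=1}^3(e_i-c_i)$. The triangle inequality gives

$$e_i-c_i\ge-c_0\qquad\text{and}\qquad e_i-c_i\ge c_0-2c_i .$$

Using the first bound three times gives $\xi\le4c_0$. Using it for the largest $c_i$, and the second bound for the other two, gives $\xi\le4m'$. So the critical blocks contribute at most $4N$.

Consider a block that is not critical and has $\xi>0$. Then $m\ge1$, $|u|\ge b$ and $|u|>7m/\gamma-1\ge6m/\gamma$. From $\xi>0$ we get $\sum_i(c_i+e_i)<c_0+6m$. Each of the three summands is at least $c_0$, so

$$c_0+c_i+e_i<6m<\gamma|u|\qquad(i=1,2,3).\tag{3}$$

No step in the block belongs to all four paths. Otherwise the block would consist of that step alone, contradicting $|u|\ge2$. Hence there is an $i$ such that, for at least $|u|/3$ words of $u$, the step of $\pi_0$ consuming the word is not in $\pi_i$.

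Pair position $s$ of $u$ with $s'$ if $\pi_0$ matches $s$, and $\pi_i$ matches $s'$, to the same position of $v$. This is an increasing pairing of equal words. By (3), fewer than $\gamma|u|$ positions $s$ are unpaired. If $s=s'$, the two paths share the step consuming $s$. So at least $(1/3-\gamma)|u|\ge|u|/4$ pairs have $s\ne s'$, and $u$ is repetitive.

The substrings $u$ of these blocks are disjoint, so their total length is at most $R$. Each such block has $\xi\le4m\le2\gamma|u|/3\le|u|/18$. ∎

The term $N$ counts errors of two experts that are near each other, whereas Lemma 2 controls only identical defects. The next lemma bridges this gap by averaging over the ensemble.

Let $a_Q$ be the total weight of the experts that have defect $Q$. Given $\theta\ge0$, call $Q$ *frequent* if $a_Q>\theta$ and *rare* otherwise. Put

$$G_\theta=\sum_{Q\text{ frequent}}|Q|\,a_Q^2,\qquad\delta=\frac1{20\lambda+4},\qquad B=12b+\frac{4H(2+\log_2n)}\delta,$$

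where $n\ge2$ bounds the lengths of $Y$ and all $f_k$.

**Lemma 4 (Averaging over Triples).** *Draw $k_1,k_2,k_3$ independently with probabilities $w_k$. For fixed $z$ and $\pi_0$,*

$$\mathbb E N\le\Big(144\,b+\frac{300H}\delta\Big)G_\theta+3\theta B\,l(Y,z).$$

*If $\theta=0$, the bound also holds when $z$ depends on the triple.*

*Proof.* Let $E_k^+$ and $E_k^-$ be the unions of the frequent and of the rare defects of expert $k$. Say that site $s$ is *exposed* to $k$ if $s\in S(E_k^-)$, or if $k$ has a rare defect inside $(s-2b,s+2b)$. We treat the errors of different draws as distinct, even if the same expert is drawn twice.

*Charging.* In a critical block, let $j$ and $k$ be the experts of two different draws having $m$ and $m'$ errors there. Form $\min(c_0,m')$ disjoint *tokens*, each made of one error of $\pi_0$, one of $\alpha_j$ and one of $\alpha_k$ from the block. There are $N$ tokens in all, and no error is used twice. We claim that every token has one of the following properties.

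(a) The site of its $\pi_0$-error is exposed to a drawn expert.

(b) One of its two expert errors has its owner inside $S(E^+_i)$, where $i$ is the token's other expert.

(c) The owners of its two expert errors are frequent and lie in a common interval of length at most $2b$.

Let $J$ be the union of $I$ and the owners of all errors of $\alpha_j$ and $\alpha_k$ in the block. Each owner meets $I$, so $J$ is an interval. Put $W=J\cap(E_j\cup E_k)$. Then $|J|\le|I|+|W|$, and $m\le5|W|$ by (1).

Suppose that $|I|\le5\lambda|W|$. Then $|W|\ge4\delta|J|$, so $J$ lies in the shadow of one of the four sets $E_j^\pm,E_k^\pm$. A minus sign gives (a), and a plus sign gives (b).

Suppose instead that $|I|>5\lambda|W|\ge\lambda m$. The block is critical, so $|I|\le b$ and $|J|\le2b$. If either owner is rare we have (a), and otherwise we have (c). This proves the claim.

*Tokens with property (a).* Fix a site $s$ and draw one expert $k$. By (2), it has a rare defect inside $(s-2b,s+2b)$ with probability at most $12b\theta$. Also by (2), each integer belongs to $E_k^-$ with probability at most $H\theta$.

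All sites and defects lie in $[0,n')$, where $n'\le2n$ is the least power of two above $n$. If $s\in S(E_k^-)$, we may therefore take a witnessing interval $J$ inside $[0,n')$. Choose the least $h\ge0$ with $2^h\ge|J|$. Then $E_k^-$ fills at least a fraction $\delta/4$ of $(s-2^h,s+2^h)$. For each $h$, Markov's inequality bounds the probability of this event by $4H\theta/\delta$. There are at most $2+\log_2n$ values of $h$.

So $s$ is exposed to $k$ with probability at most $\theta B$. The expected number of tokens with property (a) is at most $3\theta B\,l(Y,z)$.

*Tokens with property (b).* Let $p(s)=\Pr(s\in E_k)$ and $p^+(s)=\Pr(s\in E_k^+)$. By (2), the Cauchy–Schwarz inequality and the definition of frequent defects,

$$p\le p^++H\theta,\qquad\|p^+\|_2^2\le HG_\theta,\qquad\theta\|p^+\|_1\le G_\theta .$$

By (1), an ordered pair of draws $(j,k)$ accounts for at most $5|E_k\cap S(E_j^+)|$ tokens. Independence and Lemma 1 give

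$$\mathbb E\,|E_k\cap S(E_j^+)|\le\frac2\delta\sum_sp^+(s)\,Mp(s)\le\frac2\delta\Big(4\|p^+\|_2^2+H\theta\|p^+\|_1\Big)\le\frac{10HG_\theta}\delta .$$

The six ordered pairs contribute at most $300HG_\theta/\delta$.

*Tokens with property (c).* Fix two draws. They have defects $Q$ and $Q'$ respectively with probability $a_Qa_{Q'}$. These defects then account for at most $4\min(|Q|,|Q'|)$ tokens, and

$$4\min(|Q|,|Q'|)\,a_Qa_{Q'}\le2|Q|a_Q^2+2|Q'|a_{Q'}^2 .$$

By (2), each defect has at most $12b$ possible partners. The expected count is thus at most $48bG_\theta$ for each of the three pairs of draws.

Adding the three estimates proves the bound. If $\theta=0$ there are no rare defects, so (a) never occurs. The counts used for (b) and (c) do not involve $z$, which proves the last statement. ∎

We now state and prove the main theorem using Lemmas 2–4.

**Theorem 1 (Ambiguity Decomposition for Edit Distance).** *There is an absolute constant $C$ such that the following hold for every reference and every ensemble, with $\kappa=C(b+H/\gamma)$.*

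*(i) Every string $z$ satisfies*

$$l(Y,z)\le\kappa\,T+R+6\,[A(z)-A(Y)].\tag{4}$$

*In particular, every median $f$ satisfies*

$$l(Y,f)\le\kappa\Big[\sum_kw_k\,l(Y,f_k)-\frac12\sum_{j,k}w_jw_k\,l(f_j,f_k)\Big]+R .$$

*(ii) If $Y$ and all $f_k$ have length at most $n$, where $n\ge2$, and*

$$\max_kw_k\le\frac1{C\,(b+\gamma^{-1}H\log n)},$$

*then (4) holds with $T^\circ$ in place of $T$.*

*(iii) A deterministic polynomial-time rule, given only the $f_k$ and rational weights $w_k$, outputs a string $\hat f$ with $l(Y,\hat f)\le\kappa T+R$.*

*Proof.* Put $\kappa_0=144b+300H/\delta$. Since $1/\delta\le141/\gamma$, we have $\kappa_0=O(b+H/\gamma)$ and $B=O(b+\gamma^{-1}H\log n)$. Averaging Lemma 3 over triples and applying Lemma 4 gives

$$(1-12\theta B)\,l(Y,z)\le3[A(z)-A(Y)]+4\kappa_0G_\theta+R/18 .$$

Whenever $\theta\le1/(24B)$, it follows that

$$l(Y,z)\le6[A(z)-A(Y)]+8\kappa_0G_\theta+R/9.\tag{5}$$

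For (i), take $\theta=0$. Expanding $a_Q^2$ as a sum over pairs of experts and using Lemma 2 gives $G_0\le4T$. Now apply (5).

For (ii), take $\theta=1/(24B)$. For large enough $C$, the hypothesis gives $w_k\le\theta/2$. If $Q$ is frequent, the squared weights of the experts having $Q$ sum to at most $\theta a_Q/2\le a_Q^2/2$. So pairs of distinct experts supply at least half of $a_Q^2$. Lemma 2 gives $G_\theta\le8T^\circ$, and (5) applies again.

For (iii), compute an unweighted median of each of the $K^3$ ordered triples. Each takes $O(n^3)$ steps by dynamic programming [16]. Let $Z$ be the median of a random triple. For $z=Z$ the sum in Lemma 3 is nonpositive, so the last statement of Lemma 4 gives

$$\mathbb E\,l(Y,Z)\le16\kappa_0T+R/18 .$$

Output the computed median $\hat f$ that minimizes $\mathbb E\,l(\hat f,Z)$. With $Z'$ an independent copy of $Z$,

$$l(Y,\hat f)\le\mathbb E\,l(Y,Z)+\mathbb E\,l(Z,Z')\le3\,\mathbb E\,l(Y,Z).\qquad∎$$

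The theorem has the same three ingredients as the decomposition of [8]: weighted expert loss, diversity and a remainder. Here the remainder depends only on the reference. Part (iii) matters because computing a median of many strings is NP-hard [17].

Inequality (4) also covers heuristics such as ROVER. Since $A(Y)\ge D$, its last term is at most $6[A(z)-D]$, which can be computed without the reference. Part (ii) has the following consequence.

**Corollary 1 (Exact Recovery from Maximal Diversity).** *Assume $R=0$ and the hypothesis of Theorem 1(ii). If $l(f_j,f_k)=l(Y,f_j)+l(Y,f_k)$ for all $j\ne k$, then $Y$ is the unique median, whatever the losses of the individual experts.*

*Proof.* We have $T^\circ=0$, so $A(z)\ge A(Y)+l(Y,z)/6$ for all $z$. ∎

## III. The Decomposition for Common Classes of References

To apply Theorem 1, we choose $\gamma$ and $b$ so that $R$ is small.

### A. Arbitrary References

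If all strings have length at most $n$, then $b=n+1$ gives $R=0$ and $\kappa=O(n)$.

### B. Sentences with Few Repeated Words

Suppose that no word occurs more than $r$ times in $Y$. Take $\gamma=1/(12r)$ and $b=2$.

In an increasing pairing $s_i\mapsto s_i'$ of equal words of a substring $u$, the moved positions form disjoint monotone chains. Each chain has at most $r$ elements and ends at an unpaired position. If at most $\gamma|u|$ positions are unpaired, then at most $(r-1)\gamma|u|<|u|/4$ are moved. Hence $R=0$ and

$$l(Y,f)=O\big(r\log(2\Lambda)\big)\,T .$$

For bounded $r$ and bounded bursts the factor is a constant, as it is for Hamming loss.

### C. Random Text

Call the law of $Y=Y_1\cdots Y_n$ a *$\beta$-source*, where $0<\beta<1$, if every word has conditional probability at most $\beta$ given any past. We do not assume stationarity or a Markov property. Below, $C_\beta$ denotes constants depending only on $\beta$.

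**Corollary 2 (WER Bound for Random Text).** *Let $Y$ be drawn from a $\beta$-source, with $n\ge2$. The experts may depend on $Y$ in any way.*

*(i) Suppose that all bursts are bounded by $\Lambda$ and that $\mathbb ET\le\tau n$, with $0<\tau\le1/2$. Then the median and the rule $\hat f$ both have expected WER at most $C_\beta\,\tau\log(\Lambda/\tau)$.*

*(ii) With probability at least $1-1/n$, the following hold simultaneously for all ensembles with outputs of length at most $n^2$. Both rules have loss at most $C_\beta T\log n$. If the weights are equal and $K\ge C_\beta\log n\,\log(2\Lambda)$, every median has loss at most $C_\beta T^\circ\log n$.*

*Proof.* Fix a window of $L$ positions. A pairing that makes it repetitive is determined by two sets of omitted positions, each of size at most $\gamma L$. There are at most $2^{2h_2(\gamma)L}$ choices, where $h_2$ is the binary entropy.

For a fixed pairing, the positions $\max(s_i,s_i')$ are distinct. At least $L/4$ of them must copy a specified earlier word, which has probability at most $\beta^{L/4}$. Choose $\gamma\le1/12$ with $2^{2h_2(\gamma)}\le\beta^{-1/8}$. Then

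$$\mathbb ER\le n\sum_{L\ge b}L\,\beta^{L/8}\le C_\beta\,n\,\beta^{b/16}.$$

For (i), choose $b=O_\beta(\log(1/\tau))$ so that $\mathbb ER\le\tau n$, and take expectations in Theorem 1. For (ii), choose $b=O_\beta(\log n)$ so that $\Pr(R>0)\le\mathbb ER\le1/n$. Apply Theorem 1 with length bound $n^2$, noting that we may assume $\Lambda\le n^2$. ∎

## IV. Accuracy of the Decomposition

We now show that both terms of the factor $b+\log n$ are necessary. Each construction gives one ensemble that is highly diverse with respect to two different references. A fusion rule sees only the ensemble. By the triangle inequality, its expected loss on one of the references is at least half the distance between them, even if the rule is randomized.

### A. Insertions at Many Scales

**Lemma 5 (Interleaved Sentences).** *Let $K\ge1$ and $L=2^{K-1}$. Let $Y$ and $Y'$ have length $L$ and together contain $2L$ distinct words, so that $l(Y,Y')=L$. There are $K$ equally weighted experts of length $2L$ with $T\le3L/K$ for both references.*

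*Proof.* For $0\le k<K$, cut both sentences into segments of length $2^k$. Let $f_k$ alternate the segments of $Y$ and $Y'$, starting with $Y$. Then $l(Y,f_k)=l(Y',f_k)=L$.

Take $j<k$, and put $d=2^j$ and $d'=2^k$. Number words and positions from zero, and let $t=0$ for $Y$ and $t=1$ for $Y'$. Word $x$ of sentence $t$ has position $x+d'\lfloor x/d'\rfloor+td'$ in $f_k$. Its position in $f_k$ minus its position in $f_j$ is therefore

$$t(d'-d)-d\,\big\lfloor(x\bmod d')/d\big\rfloor .$$

Within a segment of $f_k$, this offset is constant on each subsegment of length $d$, and it drops by $d$ from one subsegment to the next.

Consider an alignment of $f_k$ with $f_j$ having $\mu$ matches and $\nu$ insertions. It also has $\nu$ deletions, so its cost is $2L-\mu+\nu$. The offset along the path drops only at insertions, by one each time.

Suppose that a segment of $f_k$ has matches in $r\ge1$ subsegments. It then has at most $rd$ matches, and at least $(r-1)d$ insertions lie between its first and last match. Summing over the $2L/d'$ segments gives $\mu\le\nu+2Ld/d'$. Hence $l(f_j,f_k)\ge2L(1-d/d')$.

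It follows that $g_{jk}\le L\,2^{-|j-k|}$ for all $j,k$. Averaging gives $T\le3L/K$. ∎

### B. Repetition

The next construction adapts the alternating strings that Andoni et al. [7] used to embed complete bipartite graphs in edit distance. We make the two references equally long, so that the construction can be placed inside random text.

**Lemma 6 (Alternating Strings).** *For $K\ge2$ there are distinct binary strings $U,U'$ and $K$ equally weighted experts, all of length $4K+1$, such that $T^\circ=0$ and $T=2/K$ for both references.*

*Proof.* Put

$$U=(01)^K\,101\,(01)^{K-1},\qquad U'=(01)^{K-1}\,101\,(01)^K .$$

These differ at position $2K-1$. For $1\le k\le K$, let $V_k=(01)^{k-1}1(01)^{K-k}$ and $f_k=V_k\,101\,V_k$. Each $V_k$ is one edit from $(01)^K$ and one edit from $(01)^{K-1}$. So $f_k$ is within distance 2 of both references, and it suffices to show that $l(f_j,f_k)\ge4$ for $j\ne k$.

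The strings $V_j$ and $V_k$ differ in $2|j-k|\ge2$ positions. An alignment of cost at most 3 must therefore use one insertion, one deletion and at most one substitution. It cannot keep either copy of $V_j$ entirely on the main diagonal. So it runs one step off the diagonal throughout the central $101$. This forces two substitutions, a contradiction. ∎

### C. The Optimal Factor

Fix $\gamma$. Let $\kappa^*(n,b)$ be the infimum of the factors $\kappa$ for which some fusion rule guarantees expected loss at most $\kappa T$, whenever $R=0$ and the reference and outputs have length at most $n$. The rule may be randomized and computationally unbounded, and the vocabulary is unrestricted.

**Theorem 2 (Optimality).**

*(i) For $n\ge2$ and $2\le b\le n+1$, we have $\kappa^*(n,b)=\Theta(b+\log n)$, with constants depending only on $\gamma$.*

*(ii) Let $Y$ be uniform among strings of length $n$ over a fixed alphabet of size $q\ge2$. For large $n$, there is an ensemble of $K=\lfloor\frac18\log_qn\rfloor$ equally weighted experts with $\Lambda=2$, $T^\circ=0$ and $T\le2/K$, for which every fusion rule differs from $Y$ with probability at least $1/2-o(1)$.*

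*Proof.* For (i), the upper bound is Theorem 1. Lemma 5 with $K=\lfloor\log_2n\rfloor$ gives $\kappa^*\ge K/6$, since a string of distinct words has $R=0$. For $b\ge10$, Lemma 6 with $K=\lfloor(b-2)/4\rfloor$ gives $\kappa^*\ge K/4$, since its references are shorter than $b$.

For (ii), split $Y$ into consecutive windows of length $4K+1$. Each equals $U$ or $U'$ independently with probability at least $2/(q\sqrt n)$. So such a window exists with probability $1-o(1)$. Expert $k$ replaces the first one by the string $f_k$ of Lemma 6, and outputs $Y$ if there is none. Common prefixes and suffixes do not change edit distance, so $\Lambda$, $T$ and $T^\circ$ are as stated.

Exchanging $U$ and $U'$ in that window pairs up equally likely references that produce the same ensemble. Any output differs from at least one reference in each pair. ∎

Part (ii) shows that the factors $\log(1/\tau)$ and $\log n$ in Corollary 2 cannot be replaced by functions of smaller order. For bounded bursts, it also shows that $\Theta(\log n)$ maximally diverse experts are necessary, as well as sufficient, to guarantee exact recovery of uniformly random text.

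## V. Conclusion and Future Work

We proved that weighted expert loss minus pairwise diversity controls the loss of a fused string, with no model of how the experts err. The optimal factor is $\Theta(b+\log n)$. Its first term comes from repetition in the reference, and its second from insertions at different scales. The median string attains this factor, and so does a polynomial-time rule.

These results determine orders of growth. The constant $C$ from our proof is large, and it would have to be reduced to give useful numerical bounds for small ensembles.

Two questions remain open. When bursts are unrestricted, the number of maximally diverse experts needed to recover random text lies between $\Omega(\log n)$ and $O(\log^2n)$. We also do not know whether a polynomial-time rule can attain the bound with $T^\circ$.
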